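# Propagation of Chaos without Convexity and its Application to Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda et al. (2025) proposed merging $M$ networks of width $N$ trained by mean-field Langevin dynamics. Their guarantee needs a convex loss, whereas their application to low-rank adaptation (LoRA) of deep networks is non-convex. We develop the theory for arbitrary smooth losses. Suppose the $M$ runs fork from a common checkpoint, taken at any time beyond a polynomial in $N$. We prove that merging divides the mean squared violation of the infinite-width optimality condition by $M$, down to a floor of order $N^{-4/3}$, and that the exponent $4/3$ is optimal. At temperature $\lambda$, merging also lowers the expected regularized objective by at least $(1-1/M)\lambda/(2N)$ per non-flat direction, to leading order. These results assume nothing about the shape of the landscape and do not require the dynamics to mix. For almost every pre-trained model, the merged model is within squared distance $O(1/(MN)+1/N^2)$ of an exact infinite-width stationary solution. A data-free selection rule gives a similar guarantee for fully independent runs.

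## 1 Introduction

A *mean-field layer* of width $N$ is an average $\frac1N\sum_{i=1}^N\phi(x^i)$ of trainable units. The hidden layer of a two-layer network has this form, and so does a rank-$N$ LoRA update (Hu et al., 2022). Noisy gradient descent on the units gives the finite-particle *mean-field Langevin dynamics* (MFLD). If the loss is convex in the average, the infinite-width dynamics converges exponentially fast (Nitanda et al., 2022; Chizat, 2022), and *propagation of chaos* (PoC) bounds the finite-width error uniformly in time (Chen et al., 2022; Suzuki et al., 2023).

Nitanda et al. (2025) bounded this error without the log-Sobolev constant and drew a practical conclusion. Independently trained networks approximate the same limit, so they can be merged by pooling their units. They found that this improves LoRA fine-tuning of language models, and C. Wang et al. (2026) reported the same effect.

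That application lies outside the theory, because the loss of a deep network is not convex in its adapters. The infinite-width problem can have many stationary solutions, or a continuum of them. The finite system can take exponentially long in $N$ to mix, while Grönwall's inequality compares two runs only for a time of order $\log N$. The average of two good models can be a bad one. Practitioners respond by starting all runs from a shared checkpoint (Frankle et al., 2020; Wortsman et al., 2022) and keeping them diverse but close (Ramé et al., 2022).

We show that this recipe works for every smooth loss, and we determine the accuracy that it can reach.

### 1.1 Contributions

The analysis rests on a separation of two time scales. In time $\tau$, a fork forgets the sampling error of the checkpoint up to a squared error $O(1/(\tau N))$. This needs only the relaxation of a single unit. Meanwhile the model as a whole moves by a squared distance $O(\tau/N)$, whatever instabilities the landscape has. Curvature affects an average only at second order, so it contributes a squared error $O(\tau^2/N^2)$. The two errors balance at $\tau\asymp N^{1/3}$.

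- For every smooth loss, merging $M$ forks reduces the squared finite-width error from $O(1/N)$ to $O(1/(MN)+N^{-4/3})$ (Theorem 1). It also improves the regularized objective by an explicit amount (Theorem 2).
- On some landscapes, no fork length and no number of forks beats $N^{-4/3}$ (Theorem 3).
- For almost every pre-trained model, the squared model approximation error is $O(1/(MN)+1/N^2)$, with no log-Sobolev constant in the error (Theorem 4). Independent runs can be merged too, after selection by distance (Theorem 5).

### 1.2 Notations

For $\mathbf x=(x^1,\dots,x^N)\in\mathbb R^{dN}$, let $\rho_{\mathbf x}=\frac1N\sum_i\delta_{x^i}$. We write $\mu(\xi)=\int\xi\,d\mu$. A *test function* is a measurable map from $\mathbb R^d$ to the unit ball of a separable Hilbert space. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. Gradients of vector-valued functions carry the Hilbert–Schmidt norm.

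## 2 Preliminaries

### 2.1 Problem setting

Let $\mathcal H$ be a separable Hilbert space with closed unit ball $\mathbb B$. Fix a temperature $\lambda>0$ and a weight decay $\lambda'>0$, and let $p\propto\exp(-\lambda'\|x\|^2/\lambda)$. The infinite-width objective is
$$\mathcal L(\mu)=\Psi(\mu(\phi))+\lambda\,\mathrm{KL}(\mu\|p).$$
A finite network $\mathbf x$ represents the model $u(\mathbf x)=\rho_{\mathbf x}(\phi)$.

**Assumption 1.** The unit $\phi:\mathbb R^d\to\mathbb B$ is $C^2$, with $\|\nabla\phi\|\le G$ and bounded second derivatives. The loss $\Psi$ is $C^3$ near $\mathbb B$, and its first three derivatives have operator norm at most $L$ on $\mathbb B$.

We set $b=1+L/\lambda$.

**Example 1 (LoRA on a deep network).** Take any smooth architecture, with pre-trained weights $w_0$ in $k$ layers and training loss $\ell$. A particle $x=(y_l,y_l')_{l\le k}$ holds one rank-one factor pair for each layer. Let
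$$\phi(x)=k^{-1/2}\big(\sigma(y_l)\sigma(y'_l)^\top\big)_{l\le k},\qquad \sigma(y)=y/\sqrt{1+\|y\|^2},$$
and $\Psi(u)=\ell(w_0+u)$. This is rank-$N$ LoRA with smoothly clipped factors. Any output scale can be absorbed into $\ell$.

The *proximal Gibbs distribution* at $u\in\mathbb B$ is
$$\hat\mu_u(dx)\propto\exp\big(-\lambda^{-1}\langle\nabla\Psi(u),\phi(x)\rangle\big)\,p(dx).$$
Let $m(u)$ and $\Sigma(u)$ be the mean and covariance of $\phi$ under $\hat\mu_u$. The first-order optimality condition for $\mathcal L$ is $\mu=\hat\mu_{\mu(\phi)}$. Without convexity there is no distinguished solution to compare with, so we measure the violation of this condition.

**Definition 1.** The *discrepancy* of a network $\mathbf x$ of any width, for a test function $\xi$, and the *residual* of a model $u$ are
$$\Delta_\xi(\mathbf x)=\rho_{\mathbf x}(\xi)-\hat\mu_{u(\mathbf x)}(\xi),\qquad r(u)=u-m(u).$$

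Thus $\Delta_\phi(\mathbf x)=r(u(\mathbf x))$. The infinite-width stationary models form the set $\mathcal S=\{u\in\mathbb B:r(u)=0\}$. The derivative of $r$ is
$$J(u)=\mathrm{Id}+\lambda^{-1}\Sigma(u)\nabla^2\Psi(u).$$
The residual is a backward error. In Example 1, the weights $w_0+u$ are an *exact* stationary solution of infinite-width fine-tuning from the pre-trained model $w_0+r(u)$.

### 2.2 Mean-field Langevin dynamics and model merging

The finite-particle MFLD is
$$dX^i_t=-\big(\nabla\phi(X^i_t)^\top\nabla\Psi(u(\mathbf X_t))+2\lambda'X^i_t\big)dt+\sqrt{2\lambda}\,dW^i_t. \tag{1}$$
Its semigroup $P_t$ is reversible for $\nu\propto e^{-N\Psi(u(\mathbf x))/\lambda}p^{\otimes N}$, with Dirichlet form $\lambda\|\nabla g\|_\nu^2$.

Let $\nu_{i|-i}$ be the conditional law of $x^i$ under $\nu$ given the other particles. Let $\alpha>0$ be a constant for which all these laws satisfy
$$\alpha\,\mathrm{Var}_{\nu_{i|-i}}(g)\le\nu_{i|-i}(\|\nabla g\|^2). \tag{2}$$
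This directional Poincaré inequality appears in S. Wang (2024). It is weaker than the directional log-Sobolev inequality of Nitanda et al. (2025). By the bounded perturbation principle of Holley and Stroock (1987), it always holds with $\alpha=(2\lambda'/\lambda)e^{-2L/\lambda}$, independently of $N$.

**Assumption 2.** The law of $\mathbf X_0$ has a density $f_0$ with respect to $\nu$, and $|\log f_0|\le K$ for some $K\ge1$.

The Gaussian initialization $p^{\otimes N}$ satisfies this with $K=2bN$.

Given networks $\mathbf X_1,\dots,\mathbf X_M$ with models $u_j=u(\mathbf X_j)$, the *merged network* $\bar{\mathbf X}$ consists of all $MN$ units. Its model is $\bar u=\frac1M\sum_ju_j$. For convex losses and independent runs, Nitanda et al. (2025) bound its long-time squared prediction error by
$$O\Big(\frac1{MN}+\frac1{M\sqrt{\lambda N}}+\frac1{\lambda N}\Big). \tag{3}$$

Sharp PoC rates, corresponding to a bias of order $1/N$, are known on bounded time intervals or under convexity or stability hypotheses (Delarue and Tse, 2021; Ren and Wang, 2024; Arnese and Lacker, 2026). The leading bias is also studied in arXiv:2612.13331. S. Wang (2025) replaces convexity by global functional inequalities for the limit. With several equilibria, Monmarché (2025) and Chan-ashing and Cormier (2026) treat systems started in the basin of a stable one. Recent analyses of checkpoint merging postulate a local quadratic model (Zhou et al., 2026; Huang et al., 2026). To our knowledge, the following question has remained open.

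*How much does merging gain when nothing is assumed about the landscape?*

## 3 Main Result I: Merging on Arbitrary Landscapes

Assumptions 1 and 2 are in force from now on. Proofs not given in the main text are in Appendix A.

### 3.1 A single network

We replace mixing by local stationarity, following Balasubramanian et al. (2022) and Liu et al. (2024). Call a probability law $\psi^2\nu$, with $\psi\ge0$, *$\varepsilon$-stationary* if $\|\nabla\psi\|_\nu^2\le\alpha\varepsilon$. The next lemma is a technical tool, obtained from the classical interpolation argument for symmetric semigroups (Stein, 1970).

**Lemma 1.** For every $t>0$, the law of $\mathbf X_t$ is $\varepsilon_t$-stationary, where $\varepsilon_t=K^2/(\alpha\lambda t)$.

The entropy sandwich of Nitanda et al. (2025) compares each particle with its conditional Gibbs distribution and then invokes convexity. We keep the first step, and replace the second by an approximate form of the exchangeable-pair identity of Chatterjee (2007).

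**Lemma 2 (Resampling identity).** Let $\mathbf X$ have an $\varepsilon$-stationary law. Obtain $\mathbf X^{(i)}$ by replacing $X^i$ with $Y^i\sim\nu_{i|-i}$, and set $Z_i=\xi(X^i)-\xi(Y^i)$ for a test function $\xi$. Let $g$ and $\omega$ be bounded and measurable, with $\|g(\mathbf x)-g(\mathbf y)\|\le\omega(\mathbf x)$ whenever $\mathbf y$ differs from $\mathbf x$ in one particle. Then
$$\Big|\mathbb E\langle\Delta_\xi,g\rangle-\frac1{2N}\sum_i\mathbb E\langle Z_i,g(\mathbf X)-g(\mathbf X^{(i)})\rangle\Big|\le\frac{2b}N\mathbb E\|g\|+\sqrt{\frac{8\varepsilon}N}\,\big\|\|g\|+\omega\big\|_{L^2}.$$
The subtracted term is at most $\mathbb E\omega$ in absolute value.

**Proposition 1.** Under any $\varepsilon$-stationary law, with a universal constant $C$,
$$\mathbb E\|\Delta_\xi\|^2\le\frac{16(b+\varepsilon)}N,\qquad\mathbb E\|\Delta_\xi\|^4\le C\Big(\frac{b^2}{N^2}+\frac\varepsilon N\Big).$$
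If $0<\delta\le1$ and $N\ge512b/\delta^2$, then also
$$\mathbb P(\|\Delta_\xi\|\ge\delta)\le e^{-N\delta^2/(32b)}+\frac{C\varepsilon}{N\delta^4}.$$

### 3.2 Merged forks

**Fork and merge.** Run (1) until time $t$, and put $u_0=u(\mathbf X_t)$. From this checkpoint, run $M$ copies for a further time $\tau$ with independent noise. Call the results $\mathbf X_1,\dots,\mathbf X_M$ and merge them. In all upper bounds we take $\tau\ge1/(\alpha\lambda)$, so that $\varepsilon_t\le K^2\tau/t$.

The two time scales are quantified by the next two lemmas. The first is an $H^{-1}$ estimate in the spirit of Kipnis and Varadhan (1986). The second adapts the forward–backward martingale decomposition of Lyons and Zheng (1988) to a law that may be far from $\nu$.

**Lemma 3 (Forks forget the discrepancy).** For every test function $\xi$,
$$\big\|\mathbb E[\Delta_\xi(\mathbf X_1)\mid\mathbf X_t]\big\|_{L^2}\le\frac1{\sqrt{\alpha\lambda\tau N}}+\frac{2b}N+5K\sqrt{\frac\tau t}.$$

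**Lemma 4 (Forks stay close).**
$$\mathbb E\|u_1-u_0\|^4\le24\Big(\frac{\lambda G^2\tau}N\Big)^2+\frac{64K^2\tau}t.$$

**Theorem 1 (Merging divides the error by $M$).** For all $M,N\ge1$, $t>0$, $\tau\ge1/(\alpha\lambda)$ and every test function $\xi$,
$$\left|\|\Delta_\xi(\bar{\mathbf X})\|_{L^2}-\frac{\|\Delta_\xi(\mathbf X_1)\|_{L^2}}{\sqrt M}\right|\le\frac1{\sqrt{\alpha\lambda\tau N}}+\frac{2b+10b^2\lambda G^2\tau}N+21b^2K\sqrt{\frac\tau t}.$$
In particular, for $\tau\asymp N^{1/3}$ and uniformly over $t\ge K^2N^{5/3}$,
$$\mathbb E\|\Delta_\xi(\bar{\mathbf X})\|^2=O\Big(\frac1{MN}+\frac1{N^{4/3}}\Big). \tag{4}$$

*Proof.* The forks are i.i.d. given $\mathbf X_t$, so
$$\mathbb E\Big\|\frac1M\sum_j\Delta_\xi(\mathbf X_j)\Big\|^2=\frac{\mathbb E\|\Delta_\xi(\mathbf X_1)\|^2}M+\Big(1-\frac1M\Big)\mathbb E\big\|\mathbb E[\Delta_\xi(\mathbf X_1)\mid\mathbf X_t]\big\|^2. \tag{5}$$
Lemma 3 bounds the last term.

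The map $u\mapsto\hat\mu_u(\xi)$ has first-order Taylor remainder at most $2b^2\|u-u'\|^2$ (Lemma A in the appendix). When we expand it at $\bar u$, the linear terms cancel, and we get
$$\Big\|\Delta_\xi(\bar{\mathbf X})-\frac1M\sum_j\Delta_\xi(\mathbf X_j)\Big\|\le\frac{2b^2}M\sum_j\|u_j-\bar u\|^2\le\frac{2b^2}M\sum_j\|u_j-u_0\|^2.$$
By Lemma 4, the $L^2$ norm of the right side is at most $2b^2(5\lambda G^2\tau/N+8K\sqrt{\tau/t})$. The triangle inequality gives the first claim, and Proposition 1 then gives (4). ∎

For $M\le N^{1/3}$, the merged network thus has the guarantee that Proposition 1 gives a jointly trained network of width $MN$. Optimizing $\tau$ gives a floor of order $(b^2G^2/\alpha)^{2/3}N^{-4/3}$.

We next compare objective values. Suppose $\dim\mathcal H<\infty$ and $\phi(\mathbb R^d)$ lies in no hyperplane, as in Example 1. The regularized objective of a model is
$$\mathcal G(u)=\inf\{\mathcal L(\mu):\mu(\phi)=u\}=\Psi(u)+\lambda I(u),$$
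where $I(u)=\inf\{\mathrm{KL}(\mu\|p):\mu(\phi)=u\}$ is the convex penalty induced by weight decay and noise. When $r(u)$ is small, the Hessian of $\mathcal G$ is within $O(\|r(u)\|)$ of
$$H(u)=\nabla^2\Psi(u)+\lambda\Sigma(u)^{-1}.$$
Let $k_N(u)$ count the non-flat directions, that is, the eigenvalues of $H(u)$ of modulus at least $N^{-1/20}$.

**Theorem 2 (The merged model beats its ingredients).** In this setting, fix the problem and take $\tau=N^{1/10}$. As $N\to\infty$, uniformly over $M$ and $t\ge K^2N^2\tau$,
$$\mathbb E\Big[\frac1M\sum_j\mathcal G(u_j)-\mathcal G(\bar u)\Big]\ge\Big(1-\frac1M\Big)\frac{\lambda}{2N}\,\mathbb E\,k_N(u_1)-O(N^{-21/20}).$$
The bracket is read as $+\infty$ if some $\mathcal G(u_j)$ is infinite.

This is a quantitative Jensen inequality for a non-convex function, valid along the fluctuations that training produces. Each non-flat direction carries the thermal energy $\lambda/(2N)$, and merging removes a fraction $1-1/M$ of it.

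### 3.3 The exponent 4/3 is optimal

We give the procedure an infinitely long shared phase by starting from $\nu$. The value $\tau=\infty$ stands for independent samples from $\nu$.

**Theorem 3 (Lower bound).** Let $\lambda=1$ and $\lambda'=1/2$. There are a unit $\phi:\mathbb R^4\to\mathbb R^4$, losses $\Psi_\gamma$ for $0<\gamma\le1/2$ that satisfy Assumption 1 with common constants, and $c>0$, with the following property. If $\mathbf X_0\sim\nu$, $N$ is large, $M\ge2$ and $\gamma\ge N^{-1/3}$, then
$$\mathbb E\|r(\bar u)\|^2\ge\begin{cases}c\gamma/N&\text{if }\tau\le c/\gamma,\\ c\min\{1,\tau^2/N^2\}&\text{if }1/c\le\tau\le\infty.\end{cases}$$
In particular, for $\gamma=N^{-1/3}$ the error is $\Omega(N^{-4/3})$ for every $\tau$ and every $M\ge2$.

Taking $\gamma\asymp1/\tau$ shows that the term $1/(\tau N)$ is attained in the range where it dominates. The obstruction there is a shallow valley, in which all forks inherit the error of the checkpoint.

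The second bound comes from a circle of minimizers along which the forks drift apart, as in the rotator model of Bertini et al. (2014). At $\tau=\infty$ it shows that plain merging of independent runs can fail at every width.

## 4 Main Result II: Model Approximation Error for Generic Pre-trained Models

Both obstructions in Theorem 3 are degeneracies. We show that generic pre-trained weights remove them.

**Assumption 3.** The set $\mathcal S$ is finite and nonempty. There is $\kappa\ge1$ such that $\|J(a)^{-1}\|\le\kappa$ for $a\in\mathcal S$, and $\mathrm{dist}(u,\mathcal S)\le\kappa\|r(u)\|$ for $u\in\mathbb B$.

Any finite number of local minima and saddle points is allowed.

**Proposition 2.**

1. Let $\dim\mathcal H<\infty$, $\ell\in C^3(\mathcal H)$ and $\Psi(u)=\ell(w_0+u)$. Then Assumption 3 holds for Lebesgue-almost every $w_0$.
2. If $\Psi$ is convex, Assumption 3 holds with $|\mathcal S|=1$ and $\kappa=b$.

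Let $s(u)$ be a nearest point of $\mathcal S$ to $u$, with ties broken in a fixed order. In this section and its proofs, $C$ denotes constants bounded by a universal polynomial in $b\kappa$.

### 4.1 Forks from a checkpoint

**Theorem 4.** Under Assumption 3, fork and merge satisfies, with $u_*=s(u_0)$,
$$\mathbb E\|\bar u-u_*\|^2\le C\left[\frac1{MN}+\frac1{N^2}+\frac1{\alpha\lambda\tau N}+\lambda G^2\tau e^{-N/C}+\Big(1+\frac{G^2}\alpha\Big)\frac{K^2\tau}t\right].$$
In particular, let $N\ge C\log(2+G^2/\alpha)$, $\tau=N/(\alpha\lambda)$ and $t\ge(1+G^2/\alpha)K^2N^2\tau$. Then
$$\mathbb E\|\bar u-u_*\|^2\le C\Big(\frac1{MN}+\frac1{N^2}\Big). \tag{6}$$

The constant $\alpha$, which can be exponentially small in $1/\lambda$, sets the training time. It enters the required width only logarithmically and does not appear in (6).

If the prediction $f(u,z)$ of the network is Lipschitz in $u$ uniformly over inputs $z$, then (6) also bounds $\mathbb E\sup_z|f(\bar u,z)-f(u_*,z)|^2$, up to the squared Lipschitz constant.

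Under Assumption 3, the matrix $H=\lambda\Sigma^{-1}J$ of Theorem 2 is invertible near $\mathcal S$. Proposition 1 then gives $\mathbb Ek_N(u_1)=\dim\mathcal H-O(1/N)$, so generically every direction contributes to the gain.

### 4.2 Independent runs

We return to fully independent training. Let $u_1,\dots,u_M$ be the models of $M$ independent runs of (1) at time $t$. Set $\varrho=1/(16\kappa b^2)$, and merge only the runs that land near the first:
$$A=\{j:\|u_j-u_1\|\le4\varrho\},\qquad\bar u_A=\frac1{|A|}\sum_{j\in A}u_j.$$
This resembles the greedy soup of Wortsman et al. (2022), but it uses no data.

**Theorem 5.** Under Assumption 3, for all $M$, $N$ and $t>0$,
$$\mathbb E\|\bar u_A-s(u_1)\|^2\le C\left[\frac{|\mathcal S|}{MN}+\frac1{N^2}+M\Big(e^{-N/C}+\frac{\varepsilon_t}N\Big)\right].$$
If $|\mathcal S|=1$, the plain average of all runs has squared error at most $C\big(\frac1{MN}+\frac1{N^2}+\frac{\varepsilon_t}N\big)$.

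For convex losses satisfying Assumption 1, this lowers the floor in (3) from order $1/N$ to order $1/N^2$, with constants polynomial in $1/\lambda$.

## Conclusion and Discussion

The benefit of merging mean-field networks does not depend on convexity. After a shared phase of polynomial length, it follows from reversibility and the relaxation of single units. The squared error can be driven down to order $N^{-4/3}$ on every smooth landscape, and to order $N^{-2}$ on a generic one.

The results have several limits. They concern continuous time and bounded units, and they compare with stationary solutions, which need not be global minimizers. They are large-width statements and give no useful numbers at the ranks used in practice. Proposition 2 does not bound $\kappa$ in the non-convex case. We have not optimized the length of the shared phase or the powers of $1/\lambda$, so the question of Nitanda et al. (2025) about the best dependence on $\lambda$ is not settled here.

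# Appendix

## A Proofs

### A.1 A single network (Section 3.1)

Let $\mathcal A$ be the generator of (1), and let $\mathbb E_\nu$ denote expectation when the initial state has law $\nu$. The spectral theorem gives
$$\mathbb E_\nu\|g(\mathbf X_\tau)-g(\mathbf X_0)\|^2\le2\lambda\tau\|\nabla g\|_\nu^2,\qquad4\lambda\tau\|\nabla P_\tau g\|_\nu^2\le\|g\|_\nu^2. \tag{7}$$
Let $\Pi_i$ integrate $x^i$ against $\nu_{i|-i}$, and put $D_i=\mathrm{Id}-\Pi_i$. By (2) and Cauchy–Schwarz,
$$\frac1N\sum_i\|D_ig\|_\nu\le\frac{\|\nabla g\|_\nu}{\sqrt{\alpha N}}. \tag{8}$$
These bounds also hold for Hilbert-valued $g$, by summing the underlying quadratic inequalities over coordinates. Write $h=2b/N$ and $\zeta_i=D_i[\xi(x^i)]$.

**Lemma A.** Let $\xi$ be a test function.

1. The map $u\mapsto\hat\mu_u(\xi)$ is $(b-1)$-Lipschitz, and its derivative is $3b^2$-Lipschitz.
2. Changing one particle changes $\Delta_\xi$ by at most $h$.
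3. $\|\Delta_\xi-\frac1N\sum_i\zeta_i\|\le h$ everywhere.

*Proof.* If $\mu_\theta\propto e^{\theta w}\mu_0$, then $\frac d{d\theta}\mu_\theta(\xi)=\mathrm{Cov}_{\mu_\theta}(\xi,w)$. Hence
$$\|\mu_1(\xi)-\mu_0(\xi)\|\le\|w\|_\infty. \tag{9}$$
This gives the first Lipschitz bound, and part 2 follows because one particle moves $u$ by at most $2/N$.

The derivative in part 1 is $-\lambda^{-1}\mathrm{Cov}_{\hat\mu_u}(\xi,\phi)\nabla^2\Psi(u)$. The covariance has norm at most 1. It is $3(b-1)$-Lipschitz, by the first bound applied to $\xi\otimes\phi$, $\xi$ and $\phi$. So the derivative has Lipschitz constant at most $3(b-1)^2+(b-1)\le3b^2$.

Finally, expanding $\Psi$ at $u(\mathbf x)$ shows that $\nu_{i|-i}\propto e^w\hat\mu_{u(\mathbf x)}$ with $|w|\le\frac N\lambda\cdot\frac L2\cdot\frac4{N^2}\le h$. Part 3 follows from (9). ∎

**Proof of Lemma 1.** The density at time $t$ is $f_t=P_tf_0$, and $|\log f_t|\le K$. Fix $g$ with $|g|\le1$, and put $F(z)=\nu(g\,e^{z\mathcal A}f_0)$.

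This function is holomorphic for $\mathrm{Re}\,z>0$ and continuous up to the imaginary axis. It is bounded by $\|f_0\|_\nu\le e^{K/2}$ on the closed half-plane, and by 1 on the positive real axis. The three-lines theorem applied to $F(e^w)$ gives
$$|F(z)|\le\exp(K|\arg z|/\pi).$$
On the circle $|z-t|=t/(2K)$ we have $|\arg z|\le\pi/(4K)$. Cauchy's estimate therefore gives $|F'(t)|\le2e^{1/4}K/t\le3K/t$. As $g$ is arbitrary, $\nu(|\mathcal Af_t|)\le3K/t$. Consequently
$$4\lambda\|\nabla\sqrt{f_t}\|_\nu^2=-\nu(\log f_t\cdot\mathcal Af_t)\le3K^2/t.\qquad∎$$

**Proof of Lemma 2.** Let the law be $\psi^2\nu$, and let primes denote evaluation at $\mathbf X^{(i)}$. Under $\nu$ the pair $(\mathbf X,\mathbf X^{(i)})$ is exchangeable, and swapping it changes the sign of $Z_i$. Hence
$$\mathbb E\langle\zeta_i,g\rangle=\tfrac12\mathbb E_\nu\langle Z_i,\psi^2g-\psi'^2g'\rangle=\tfrac12\mathbb E\langle Z_i,g-g'\rangle+\tfrac12\mathbb E_\nu\big[(\psi^2-\psi'^2)\langle Z_i,g'\rangle\big].$$
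We have $\|Z_i\|\le2$ and $\mathbb E_\nu(\psi-\psi')^2=2\|D_i\psi\|_\nu^2$. Both $\mathbb E_\nu[\psi^2\|g'\|^2]$ and $\mathbb E_\nu[\psi'^2\|g'\|^2]$ are at most $\mathbb E(\|g\|+\omega)^2$. By Cauchy–Schwarz, the last term is at most
$$\sqrt8\,\|D_i\psi\|_\nu\,\big\|\|g\|+\omega\big\|_{L^2}$$
in absolute value. Average over $i$, and apply (8) and Lemma A(3). ∎

**Proof of Proposition 1.** Write $v=\|\Delta_\xi\|\le2$ and $\eta=\sqrt{8\varepsilon/N}$. We may assume $h\le1$, since otherwise the moment bounds are trivial and the tail hypothesis fails. We apply Lemma 2 three times.

*Second moment.* With $g=\Delta_\xi$ and $\omega=h$,
$$\mathbb Ev^2\le3h+\eta(\|v\|_{L^2}+h).$$
Young's inequality gives $\mathbb Ev^2\le7h+2\eta^2$, which implies the first bound.

*Fourth moment.* With $g=v^2\Delta_\xi$ and $\omega=3h(v+h)^2\le6hv^2+6h^3$,
$$\mathbb Ev^4\le8h\,\mathbb Ev^2+6h^3+\eta\big(8(\mathbb Ev^4)^{1/2}+6h^3\big).$$
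Young's inequality and the second moment give the claim.

*Tail.* Take $g=w\Delta_\xi$ with $w=\exp(-\frac\delta{8h}(\delta-v)_+)$. Changing one particle changes $w$ by at most $\delta w/4$. So we may take $\omega=2hw+\delta vw/4$, and then $\|g\|+\omega\le5\sqrt w$. Thus
$$\mathbb E[v^2w]\le4h\,\mathbb Ew+\tfrac\delta4\mathbb E[vw]+5\eta\sqrt{\mathbb Ew}.$$
Now use $4h\le\delta^2/64$, $\delta v/4\le v^2/2+\delta^2/32$, and $5\eta\sqrt{\mathbb Ew}\le\delta^2\mathbb Ew/64+C\eta^2/\delta^2$. This yields
$$\mathbb E[(v^2-\delta^2/8)w]\le C\eta^2/\delta^2.$$
The integrand is at least $7\delta^2/8$ when $v\ge\delta$. It can be negative only when $v<\delta/2$, and there it is at least $-\frac{\delta^2}8e^{-\delta^2/(16h)}$. The tail bound follows. ∎

### A.2 Merged forks (Section 3.2)

Let $\psi=\sqrt{f_t}$ and $\vartheta=K^2\tau/t$. In the stationary process, write $\psi_0=\psi(\mathbf X_0)$ and $\psi_\tau=\psi(\mathbf X_\tau)$. The path of one fork has density $\psi_0^2$ with respect to the stationary path on $[0,\tau]$. Lemma 1 and (7) give
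$$\lambda\tau\|\nabla\psi\|_\nu^2\le\vartheta,\qquad\mathbb E_\nu(\psi_0-\psi_\tau)^2\le2\vartheta. \tag{10}$$

**Proof of Lemma 3.** We must bound $\|\psi P_\tau\Delta_\xi\|_\nu$. Replacing $\Delta_\xi$ by $\zeta=\frac1N\sum_i\zeta_i$ costs at most $h$. Next,
$$\psi P_\tau\zeta-P_\tau(\psi\zeta)=\mathbb E_\nu[(\psi_0-\psi_\tau)\zeta(\mathbf X_\tau)\mid\mathbf X_0].$$
Since $\|\zeta\|\le2$, this has norm at most $2\sqrt{2\vartheta}$.

It remains to bound $\|P_\tau(\psi\zeta)\|_\nu$. Let $\|g\|_\nu=1$ and $g_\tau=P_\tau g$. Since $\Pi_i\zeta_i=0$,
$$\langle\psi\zeta_i,g_\tau\rangle_\nu=\langle\psi\zeta_i,D_ig_\tau\rangle_\nu+\langle(D_i\psi)\zeta_i,\Pi_ig_\tau\rangle_\nu\le2\|D_ig_\tau\|_\nu+2\|D_i\psi\|_\nu.$$
Average over $i$, and use (7), (8), (10) and the self-adjointness of $P_\tau$. This gives
$$\|P_\tau(\psi\zeta)\|_\nu\le\frac{1+2\sqrt\vartheta}{\sqrt{\alpha\lambda\tau N}}.$$
Add the three bounds and use $\alpha\lambda\tau\ge1$. ∎

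**Proof of Lemma 4.** By Itô's formula,
$$Q_\tau=u(\mathbf X_\tau)-u(\mathbf X_0)-\int_0^\tau\mathcal Au(\mathbf X_s)\,ds$$
is a martingale whose scalar quadratic variation grows at rate at most $q=2\lambda G^2/N$. From any initial state, $\mathbb E\|Q_s\|^2\le qs$, and hence
$$\mathbb E\|Q_\tau\|^4\le6q\int_0^\tau qs\,ds=3q^2\tau^2.$$

Let $\hat Q_\tau$ be the same functional of the time-reversed path. The time integrals cancel in $Q_\tau-\hat Q_\tau$. So $y=u(\mathbf X_\tau)-u(\mathbf X_0)$ equals $\frac12(Q_\tau-\hat Q_\tau)$, and $\|y\|^4\le\frac12(\|Q_\tau\|^4+\|\hat Q_\tau\|^4)$. We also have $\|y\|\le2$ and
$$\psi_0^2\le2\min(\psi_0^2,\psi_\tau^2)+2(\psi_0-\psi_\tau)^2.$$
Therefore
$$\mathbb E_\nu[\psi_0^2\|y\|^4]\le\mathbb E_\nu[\psi_0^2\|Q_\tau\|^4]+\mathbb E_\nu[\psi_\tau^2\|\hat Q_\tau\|^4]+64\vartheta.$$
The two expectations on the right are equal by reversibility, and each is at most $3q^2\tau^2$. ∎

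**Proof of Theorem 2.** Constants may depend on the fixed problem. For large $N$ we have $\varepsilon_t\le\vartheta\le N^{-2}$. Proposition 1 and Lemma 4 give
$$\|r(u_0)\|_{L^4}+\|r(u_1)\|_{L^4}=O(N^{-1/2}),\qquad\|u_1-u_0\|_{L^4}=O(\sqrt{\tau/N}). \tag{11}$$
Call a term *negligible* if it is $O(\tau^{-1/2}/N)=O(N^{-21/20})$. Since $\tau^5=N^{1/2}$, every term of size $O(\tau^{9/2}N^{-3/2})$ is negligible.

*Step 1: reduction to a quadratic form.* Let $\Lambda(\theta)=\log p(e^{\langle\theta,\phi\rangle})$, whose Hessian is positive definite. On the open set $\nabla\Lambda(\mathcal H)$, the function $I$ is the smooth Legendre transform of $\Lambda$. In particular $\nabla^2I(m(u))=\Sigma(u)^{-1}$. The set $m(\mathbb B)$ is compact, so $\mathcal G$ has bounded derivatives up to order three on its $2\rho$-neighborhood, for some $\rho>0$.

We claim that
$$\frac1M\sum_j\mathcal G(u_j)-\mathcal G(\bar u)\ge\frac1{2M}\sum_j\langle u_j-\bar u,H(u_0)(u_j-\bar u)\rangle-C\Big(\|r(u_0)\|^3+\frac1M\sum_j\|u_j-u_0\|^3\Big). \tag{12}$$
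Suppose first that $\|r(u_0)\|\le\rho$ and $\|\bar u-u_0\|\le\rho$. Then (12) follows by Taylor expansion at $u_0$, in which the linear terms cancel. The lower expansion of $\mathcal G(u_j)$ remains valid when $\|u_j-u_0\|>\rho$, because $\mathcal G$ is bounded below.

Otherwise, the last parenthesis in (12) is at least $\rho^3$. The left side is at least $-2L$ by convexity of $I$, and the quadratic term is bounded. So (12) holds for large $C$.

The cubic terms are negligible in expectation by (11). The quadratic term has expectation $\frac12(1-\frac1M)\mathbb E\langle y,H(u_0)y\rangle$, where $y=u_1-\mathbb E[u_1\mid\mathbf X_t]$.

*Step 2: passage to the residual.* Define
$$\varphi(x)=\begin{cases}x/\max(x^2,\tau^{-1}),&x\ge0,\\ x/\max(x^2,\tau^{-4}),&x<0.\end{cases}$$
This function is $\tau^4$-Lipschitz and takes values in $[-\tau^2,\tau^{1/2}]$. It satisfies
$$x\ge x^2\varphi(x)-\tau^{-2},\qquad x\varphi(x)\ge\mathbf 1\{|x|\ge\tau^{-1/2}\}. \tag{13}$$
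Put $\Theta=\lambda^2\Sigma^{-1}\varphi(H)\Sigma^{-1}$, as a function of $u$. Then $\|\Theta\|=O(\tau^2)$ and $\Theta\preceq O(\tau^{1/2})\,\mathrm{Id}$. Also $\Theta$ is $O(\tau^4)$-Lipschitz, because a Lipschitz function acts on symmetric matrices with the same constant in the Frobenius norm.

Since $H=\lambda\Sigma^{-1}J$, (13) gives, with all matrices evaluated at $u_0$,
$$\langle y,Hy\rangle\ge\langle Jy,\Theta Jy\rangle-\tau^{-2}\|y\|^2.$$
The last term is negligible in expectation.

Let $r_1=r(u_1)$ and $\tilde r=\mathbb E[r_1\mid\mathbf X_t]$. Expanding $r$ at $u_0$ gives $\|Jy-(r_1-\tilde r)\|_{L^2}=O(\tau/N)$. Hence
$$\mathbb E\langle Jy,\Theta Jy\rangle=\mathbb E\langle r_1,\Theta(u_0)r_1\rangle-\mathbb E\langle\tilde r,\Theta(u_0)\tilde r\rangle+O(\tau^3N^{-3/2}).$$
By Lemma 3 and the one-sided bound on $\Theta$, the subtracted term is at most $O(\tau^{1/2}/(\tau N))$, which is negligible. Replacing $\Theta(u_0)$ by $\Theta(u_1)$ in the first term costs $O(\tau^{9/2}N^{-3/2})$, by (11).

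*Step 3: resampling.* Apply Lemma 2 at time $t+\tau$ with $\xi=\phi$ and $g=\Theta(u)r(u)$. Here
$$g(\mathbf X)-g(\mathbf X^{(i)})=N^{-1}\Theta JZ_i+O\big(\tau^4N^{-1}(\|r\|+N^{-1})\big).$$
With $S=\frac1{2N}\sum_i\mathbb E[Z_i\otimes Z_i\mid\mathbf X]$, this gives
$$\mathbb E\langle r,\Theta r\rangle=N^{-1}\mathbb E\,\mathrm{tr}(\Theta JS)+O(\tau^4N^{-3/2}).$$
Replacing $\nu_{i|-i}$ by $\hat\mu_u$, as in Lemma A, shows that
$$S=\Sigma+\tfrac12(\Delta_{\phi\otimes\phi}-r\otimes m-m\otimes r)+O(1/N).$$
By Proposition 1, we may therefore replace $S$ by $\Sigma$ at a negligible cost. Finally $J\Sigma=\lambda^{-1}\Sigma H\Sigma$, so (13) gives
$$\mathrm{tr}(\Theta J\Sigma)=\lambda\,\mathrm{tr}(H\varphi(H))\ge\lambda k_N(u_1).$$
Combining the three steps proves the theorem. ∎

### A.3 The lower bound (Section 3.3)

**Proof of Theorem 3.** Take $\phi(x)=\frac12(\sigma(x_1,x_2),\tanh x_3,\tanh x_4)$, with $\sigma$ as in Example 1. Write $u=(v,z,y)\in\mathbb R^2\times\mathbb R\times\mathbb R$.

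Let $\Lambda_1$ and $\Lambda_2$ be the log-Laplace transforms of $\frac12\tanh$ and $\frac12\sigma$ under standard Gaussians. Then $\Lambda_1'$ is an odd diffeomorphism onto $(-\frac12,\frac12)$. Likewise $\nabla\Lambda_2$ is a radial diffeomorphism onto the open disc of radius $\frac12$.

The loss will have the form $\Psi_\gamma=V(v,z)+V_\gamma(y)$. The system then splits into two independent subsystems. We may apply Lemma 2 and Proposition 1 to each with $\varepsilon=0$, and bound the residual of each separately. Constants do not depend on $\gamma$, $N$, $M$ or $\tau$.

*The shallow valley.* Fix a smooth odd function $\chi$ with $\chi(y)=y$ on $[0,\frac18]$ and $0\le\chi(y)\le\min(y,\frac14)$ for $y\ge0$. Define $V_\gamma$ by
$$\Lambda_1'(-V_\gamma'(y))=(1-\gamma)\chi(y).$$
Its derivatives are bounded uniformly in $\gamma$. The residual is $r(y)=y-(1-\gamma)\chi(y)$. Thus $|r(y)|\ge\gamma|y|$ everywhere, and $r(y)=\gamma y$ for $|y|\le\frac18$.

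Since $\gamma\ge N^{-1/3}$, Proposition 1 gives $\mathbb E|y|\le CN^{-1/6}$ and $\mathbb P(|y|>\frac18)\le e^{-cN^{1/3}}$.

Apply Lemma 2 with $g=y$. The subtracted term is $\frac1{2N^2}\sum_i\mathbb EZ_i^2\ge c/N$, because $\nu_{i|-i}\ge e^{-2L}p$. The error term is $O(N^{-7/6})$. Hence $\mathbb E[y\,r(y)]\ge c/N$, and so $\mathbb Ey^2\ge c/(\gamma N)$.

The spectral theorem and $\|\nabla y\|_\nu^2\le1/N$ give $\|P_\tau y\|_\nu^2\ge\|y\|_\nu^2-2\tau/N$. If $\tau\gamma$ is smaller than a suitable constant, conditional Jensen's inequality yields
$$\mathbb E\,r(\bar y)^2\ge\gamma^2\,\mathbb E\bar y^2\ge\gamma^2\|P_\tau y\|_\nu^2\ge c\gamma/N.$$

*The circle.* Let $a=\frac14$. Choose a smooth $m_0:[0,\infty)\to[0,a]$ that is linear near 0, satisfies $m_0(\rho)>\rho$ on $(0,a)$, and equals $a$ on $[a/2,\infty)$. Define a radial function $V_0$ by
$$\nabla\Lambda_2(-\nabla V_0(v))=m_0(|v|)\,v/|v|.$$
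Let $\theta$ be a smooth radial bump supported in $\{|v|<a/2\}$, with $\theta(0)=1$. Put $V(v,z)=V_0(v)+\epsilon\theta(v)z$.

Let $\Lambda^*$ denote the Legendre transform. The radial derivative of $V_0+\Lambda_2^*$ has the sign of $|v|-m_0(|v|)$, so its minimizers form the circle $|v|=a$. For a small fixed $\epsilon>0$, the minimum of $V+\Lambda_2^*(v)+\Lambda_1^*(z)$ over $\{|v|\le a/2\}$ is therefore strictly above its global minimum. Cramér's theorem and Varadhan's lemma give $\nu(|v|\le a/2)\le e^{-cN}$ for large $N$.

For $|v|\ge a/2$, the residual is $r(v,z)=((|v|-a)v/|v|,\,z)$. For $|v|\le a/2$ we have $r(v,0)\ne0$: the first component is nonzero if $v\ne0$, and the second is nonzero if $v=0$. By compactness, there is $z_0>0$ such that
$$\|r(v,z)\|\ge c\,(a-|v|)_+\quad\text{whenever }|z|\le z_0. \tag{14}$$

Proposition 1 gives $\mathbb Ez^2\le C/N$, so $\mathbb P(|\bar z|>z_0)\le C/N$. Lemma 2 with $g=(v,0)$ gives $\mathbb E[|v|(|v|-a)]\le C/N$. Since $|v|^2-a^2\le2|v|(|v|-a)$, the function $F(s)=\|P_sv\|_\nu^2$ satisfies $F(0)\le a^2+C/N$.

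Rotating the first two coordinates of every particle rotates the vector $P_sv$ by the same angle. Differentiating in the angle gives $|P_sv|\le\|\mathbf x\|\,\|\nabla P_sv\|$. Also $|P_sv|\le1$, and $\nu(\|\mathbf x\|^2)\le CN$ because $\nu_{i|-i}\le e^{2L}p$. Therefore
$$F(s)^2\le\nu(|P_sv|)^2\le CN\|\nabla P_sv\|_\nu^2=-\tfrac12CNF'(s).$$
Integration gives $F(\tau)\le(F(0)^{-1}+c\tau/N)^{-1}$. For $M\ge2$ it follows that
$$\mathbb E|\bar v|^2=\frac{F(0)}M+\Big(1-\frac1M\Big)F(\tau)\le a^2+\frac CN-c\min\Big\{1,\frac\tau N\Big\}.$$
We have $a^2-|\bar v|^2\le2a(a-|\bar v|)_+$. So (14) yields $\mathbb E\|r(\bar v,\bar z)\|\ge c\min\{1,\tau/N\}-C/N$. This proves the second bound once $\tau$ and $N$ exceed a constant. ∎

### A.4 Generic pre-trained models (Section 4)

**Proof of Proposition 2.** The densities $d\hat\mu_u/dp$ are uniformly bounded, and $g\mapsto p(g\phi)$ is a Hilbert–Schmidt operator on $L^2(p)$. So the continuous map $m:\mathbb B\to\mathbb B$ has relatively compact range. Schauder's theorem gives $\mathcal S\ne\emptyset$.

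For part 1, put $\Phi(w)=w-\nabla\Lambda(-\nabla\ell(w)/\lambda)$, where $\Lambda(\theta)=\log p(e^{\langle\theta,\phi\rangle})$. This map does not depend on $w_0$, and $r(u)=\Phi(w_0+u)-w_0$. By Sard's theorem, almost every $w_0$ is a regular value of $\Phi$. For such $w_0$, the derivative $J$ is invertible on $\mathcal S$, so the compact set $\mathcal S$ is finite. The ratio $\mathrm{dist}(u,\mathcal S)/\|r(u)\|$ is bounded near $\mathcal S$ by invertibility, and elsewhere by compactness.

For part 2, fix $a\in\mathcal S$. Averaging $\nabla^2\Lambda$ and $\nabla^2\Psi$ along the relevant segments gives
$$r(u)=(\mathrm{Id}+AB)(u-a),\qquad0\preceq A\preceq\mathrm{Id},\quad0\preceq B\preceq(b-1)\mathrm{Id}.$$
The inverse of $\mathrm{Id}+AB$ is $\mathrm{Id}-A^{1/2}(\mathrm{Id}+A^{1/2}BA^{1/2})^{-1}A^{1/2}B$, which has norm at most $b$. The same formula applies to $J(a)$. ∎

**Common setup.** By Lemma A(1) and Assumption 3, distinct points of $\mathcal S$ are at least $1/(2\kappa b^2)=8\varrho$ apart, and
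$$\|u-s(u)-J(s(u))^{-1}r(u)\|\le2b^2\kappa^3\|r(u)\|^2. \tag{15}$$
We may assume that $N$ exceeds any fixed polynomial in $b\kappa$, since otherwise the term $C/N^2$ makes both theorems trivial.

Let $\mathcal B=\{u:\mathrm{dist}(u,\mathcal S)>\varrho\}$. Proposition 1 with $\delta=\varrho/\kappa$ shows that, at every time from $t$ on, the model lies in $\mathcal B$ with probability at most
$$\pi_t:=e^{-N/C}+C\varepsilon_t/N.$$
For $a\in\mathcal S$, let $\chi_a(u)=\min\{1,(3-\|u-a\|/\varrho)_+\}$. These cutoffs have disjoint supports, and $\chi_a(u)>0$ implies $s(u)=a$. Outside $\mathcal B$, each $\chi_a$ equals $\mathbf 1\{s(u)=a\}$ and is unaffected by changing one particle.

**Proof of Theorem 4.** We first show that a fork rarely changes its stationary point. Let $U=(\chi_a(u))_{a\in\mathcal S}$, viewed as a function of $\mathbf x$. Then $\|U\|\le1$ and $\|\nabla U\|^2\le G^2\mathbf 1_{\mathcal B}/(\varrho^2N)$. In the stationary process,
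$$\psi_0(U_\tau-U_0)=(\psi U)_\tau-(\psi U)_0-(\psi_\tau-\psi_0)U_\tau.$$
So (7) and (10) give
$$\mathbb E_\nu[\psi_0^2\|U_\tau-U_0\|^2]\le2\lambda\tau\big(2\|\nabla\psi\|_\nu+\|\psi\nabla U\|_\nu\big)^2\le16\vartheta+\frac{4\lambda G^2\tau}{\varrho^2N}\pi_t.$$
If $u_0,u_1\notin\mathcal B$ and $s(u_1)\ne u_*$, the squared increment of $U$ equals 2. Using $\varepsilon_t\le\vartheta$ and $\lambda\tau\varepsilon_t=\vartheta/\alpha$, we obtain
$$\mathbb P(s(u_1)\ne u_*)\le C\big[(1+\lambda G^2\tau)e^{-N/C}+(1+G^2/\alpha)\vartheta\big]. \tag{16}$$

Now apply (15) to the forks with $s(u_j)=u_*$, and the trivial bound $2+2\kappa$ to the others. This gives
$$\|\bar u-u_*\|\le\kappa\Big\|\frac1M\sum_jr(u_j)\Big\|+\frac CM\sum_j\big(\|r(u_j)\|^2+\mathbf 1\{s(u_j)\ne u_*\}\big).$$
Square and take expectations. The first term is bounded by (5), Lemma 3 and Proposition 1. The rest is bounded by the fourth moment in Proposition 1 and by (16). The term $e^{-N/C}$ is absorbed into $C/N^2$. Substituting the stated values of $\tau$ and $t$ gives (6). ∎

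**Proof of Theorem 5.** Let $A'=\{j:s(u_j)=s(u_1)\}$. If no run lies in $\mathcal B$, then $A=A'$. Replacing $A$ by $A'$ therefore costs at most $4M\pi_t$.

Put $q_a=\mathbb P(s(u_1)=a)$ and discard the points with $q_a=0$. Define
$$\beta_a=\mathbb E[r(u_1)\mid s(u_1)=a],\qquad w_a=\min\{1,1/(Mq_a)\}.$$
Given $s(u_1)=a$, the variable $|A'|-1$ is binomial with parameters $M-1$ and $q_a$. Hence $1/|A'|$ has conditional mean at most $w_a$. Given all the labels $s(u_j)$, the runs in $A'$ are i.i.d. So (15) gives
$$\mathbb E\|\bar u_{A'}-s(u_1)\|^2\le C\big(T_1+T_2+\mathbb E\|r(u_1)\|^4\big),$$
where
$$T_1=\mathbb E[w_{s(u_1)}\|r(u_1)\|^2],\qquad T_2=\sum_aq_a\|\beta_a\|^2.$$

For $T_1$, apply Lemma 2 with $g=wr$, where $w=\sum_aw_a\chi_a$, and with $\omega=hw+4\cdot\mathbf 1_{\mathcal B}$. Since $\mathbb Ew\le\sum_aw_aq_a\le|\mathcal S|/M$,
$$T_1\le3h\frac{|\mathcal S|}M+8\pi_t+\sqrt{8\varepsilon_t/N}\,\big(\sqrt{T_1}+h+4\sqrt{\pi_t}\big).$$
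For $T_2$, apply Lemma 2 with $g=\sum_a\chi_a\beta_a$ and $\omega=4\cdot\mathbf 1_{\mathcal B}$. Since $\mathbb E\|g\|^2\le T_2$,
$$T_2\le8\pi_t+h\sqrt{T_2}+\sqrt{8\varepsilon_t/N}\,\big(\sqrt{T_2}+4\sqrt{\pi_t}\big).$$

Young's inequality and Proposition 1 now give
$$\mathbb E\|\bar u_{A'}-s(u_1)\|^2\le C\Big(\frac{|\mathcal S|}{MN}+\frac1{N^2}+\pi_t\Big).$$
Adding $4M\pi_t$ proves the first claim. If $|\mathcal S|=1$, then $\bar u_{A'}$ is the plain average, and the last display proves the second claim. ∎
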